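# The Exact Byzantine Tolerance of Undecomposed Gradients under Label Skew

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under label skew, class-wise gradient decomposition (DeSGD) withstands $f$ Byzantine workers whenever each of the $C$ classes has more than $f$ honest holders. In this work, we determine how much of this guarantee survives when each of the $n$ honest workers sends only its ordinary local gradient and its label set. We ask for exact recovery of the class-balanced gradient from noise-free messages, with affinely independent class gradients and unknown, worst-case label proportions. For every assignment of labels to workers, we give the exact number of tolerable attackers. It is always below $2n/\log_2 C$, and the constant 2 is asymptotically optimal. For random sets of $k$ labels and enough workers, decomposition gains almost nothing below $k\approx\log_2C$ and gains an unbounded factor above it. For fixed $k\ge2$ and $(1+\varepsilon)(C/k)\ln C\le n=o(C^{3/2})$, with high probability it gains exactly one attacker, and a randomized polynomial-time rule reaches the undecomposed limit without being told any labels.**

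***Index Terms*—Byzantine Attack, Label Skew, Lower Bounds, Dictionary Learning**

## I. Introduction

Heterogeneous data make model poisoning hard to detect, because honest gradients already disagree. Xu, Yan, Zheng and Huang [1] observed that this disagreement disappears within each class when workers differ only in their label distributions. Their method, DeSGD, collects and aggregates class-wise gradients. It tolerates any $f<m$ attackers, where $m$ is the smallest number of honest holders of a class. In return, a worker must upload several vectors per round, or the server must sample classes and accept a heterogeneity term in the rate. The natural improvement would be to keep the tolerance and drop the decomposition.

Earlier work does not say how far this is possible. Under general heterogeneity, an error floor is unavoidable and its order is known [2]–[4], but these bounds ignore label structure. The closest work is BOBA [5], which uses the fact that ordinary gradients lie in a simplex whose vertices are the class gradients. It assumes a sufficient spanning condition and locates the vertices with clean server data. Gradient codes give exact recovery [6], [7], but they prescribe the mixing coefficients, which here are unknown. Dictionary learning treats unknown coefficients without attackers. There, $O(C\log C)$ samples suffice for random sparse coefficients [8], [9], and deterministic conditions based on facets are known [10], [11].

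In this work, we find the exact limit. We assume noise-free gradients and affinely independent class gradients, and prove the following.

- For every label pattern, the tolerance under worst-case proportions is given by a combinatorial number $\tau$ (Theorem 1). With $\tau$ attackers, every training algorithm that uses ordinary local gradients has an error floor.
- Every pattern has $\tau<2n/\log_2C$, and some pattern attains this up to a factor $1-o(1)$ (Theorem 2). In contrast, $m$ can be as large as $n$.
- For random sets of $k$ labels, we compute the limit of $\tau/n$ for all $C$ and $k$ (Theorem 3).
- For random label sets with $k$ below $\log_2C$ and enough workers, a rule that sees no labels attains the exact limit (Theorem 4). For equal proportions, its guarantee extends to all $k=o(C)$. For fixed $k$, it can be computed in randomized polynomial time (Theorem 5).

Several ideas are borrowed. The rank condition behind Theorem 1 is classical in factor analysis [12], and its sign version comes from sign-solvability [13]. The averaging over scales in Theorem 2 follows work on unique coverage [14]. We also use the sparsest-vector idea of [8], parity counting as in [15], and random sample consensus [16].

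## II. Problem Setup

### A. Threat Model

There are $n$ honest workers and $f$ additional Byzantine workers. Each worker sends a vector and declares a label set. Byzantine workers know all honest messages, may collude, and may falsify both parts of a message. The server does not know which senders are honest and has no data of its own.

### B. Problem Formulation

There are $C\ge3$ classes with losses $F_c:\mathbb R^d\to\mathbb R$. The target is $F=\frac1C\sum_cF_c$, whose gradient the update of DeSGD estimates.

Honest worker $i$ has a nonempty label set $S_i\subseteq[C]$. Its *proportions* form a probability vector $\pi_i$ with support exactly $S_i$. At the current model $\mathbf x$, it sends

$$g_i=\sum_c\pi_{ic}\mu_c,\qquad \mu_c=\nabla F_c(\mathbf x).\tag{1}$$

Workers do not reweight their classes or report their proportions. We call $(S_1,\dots,S_n)$ the *pattern*.

**Assumption 1.** *The class gradients $\mu_1,\dots,\mu_C$ are affinely independent.*

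**Remark 1.** This holds at every model with a softmax cross-entropy loss and a trainable output bias. The bias part of $\mu_c$ is row $c$ of $P-I$, where $P$ is the positive stochastic matrix of mean predictions. A vector $\nu$ with $\nu^\top(P-I)=0$ is a multiple of the stationary distribution of $P$. Hence $\sum_c\nu_c=0$ forces $\nu=0$.

**Definition 1.** A pattern *tolerates* $f$ attackers if some rule outputs $\frac1C\sum_c\mu_c$ for all class gradients satisfying Assumption 1, all proportions, and all $f$ Byzantine messages.

Let $n_c$ count the honest holders of class $c$, and let $n_{ca}$ count those holding both $c$ and $a$. Put

$$m=\min_cn_c,\qquad m^*=\min_{c\ne a}\,(n_c-n_{ca}).$$

With decomposition, the threshold is $m$. If $f<m$, a majority vote recovers each $\mu_c$. If $f\ge m$, the attackers can impersonate the holders of a rarest class and report another gradient for it.

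A *signing* is a vector $s\in\{-1,0,1\}^C$. A label set is *one-sided* for $s$ if exactly one of the signs $+1$ and $-1$ occurs on it. Define

$$\tau=\min_{a\in[C]}\ \min_{s\ne0,\ s_a=0}\ \#\{i:\ a\notin S_i,\ S_i\text{ is one-sided for }s\}.\tag{2}$$

Taking $s=e_c$ shows that $\tau\le m^*\le m$.

For a set $I$ of honest workers and $\nu\in\mathbb R^C$, let $\mathrm{wt}_I(\nu)=\#\{i\in I:\langle\pi_i,\nu\rangle\ne0\}$. Let $E_a$ be the affine hull of $\{\mu_c:c\ne a\}$. We use two facts.

**(F1)** If $S_i$ is one-sided for the sign vector of $\nu$, then $\langle\pi_i,\nu\rangle\neq0$.

**(F2)** Suppose that no worker in $I$ holds $a$, and that $\mathrm{wt}_I(\nu)>0$ for every $\nu\ne0$ with $\nu_a=0$. Then $\{g_i:i\in I\}$ has affine hull $E_a$.

For (F2), note that each $e_c$ with $c\ne a$ is a linear combination of these $\pi_i$. Summing coordinates shows that the coefficients add up to one.

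## III. Limits of Undecomposed Gradients

In this section, we construct an attack, show that it is optimal for every pattern, and evaluate the resulting tolerance.

### A. The Sliding Attack

The attack slides vertices of the simplex along the edges that join them to one fixed vertex.

**Lemma 1.** *Fix any proportions, a class $a$, and $\nu\ne0$ with $\nu_a=0$. Let $J=\{i:a\notin S_i,\ \langle\pi_i,\nu\rangle\ne0\}$. Take $t>0$ such that $1+t\nu_c>0$ for all $c$, and $\pi_{ia}>t\langle\pi_i,\nu\rangle$ for all holders $i$ of $a$. If $f\ge|J|$, the same messages can arise in two systems with the same pattern whose targets differ by*

$$\frac1C\sum_c\frac{t\nu_c}{1+t\nu_c}(\mu_c-\mu_a)\ne0.\tag{3}$$

*Proof.* The second system has class gradients

$$\mu'_c=\mu_a+\frac{\mu_c-\mu_a}{1+t\nu_c},$$

which are affinely independent. For $i\notin J$, set

$$\pi'_{ic}=(1+t\nu_c)\pi_{ic}\quad(c\ne a),\qquad \pi'_{ia}=\pi_{ia}-t\langle\pi_i,\nu\rangle .$$

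Then $\pi_i'$ is a probability vector with support $S_i$, and $\sum_c\pi'_{ic}\mu'_c=g_i$.

For each $i\in J$, one attacker declares $S_i$ and sends $\sum_c\pi_{ic}\mu'_c$. In the second system, this sender is honest and worker $i$ is Byzantine. Any further attackers act identically in both systems. Subtracting the two targets gives (3), which is nonzero by Assumption 1. □

**Remark 2.** Take $\nu=e_c$ and $t$ small. Then $m^*$ attackers suffice for *every* choice of proportions, including equal ones. The proportions in the second system can be arbitrarily close to those in the first.

### B. Robust Gradient Aggregation

The server looks for $n$ messages of the form (1), with positive proportions on their declared label sets and some affinely independent $\mu'_1,\dots,\mu'_C$. It outputs the mean of the $\mu'_c$.

**Theorem 1.** *A pattern tolerates $f$ attackers if and only if $f<\tau$.*

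*Moreover, let $f\ge\tau$ and $d\ge C-1$, and let a minimizing signing in (2) have $w$ nonzero entries. Fix $L,\zeta>0$. For every randomized training algorithm that uses messages (1), with any number of rounds, there are $L$-smooth quadratic class losses with $\|\nabla F_c-\nabla F\|\le\zeta$, proportions, and an attack such that its output satisfies*

$$\mathbb E\|\nabla F(\hat{\mathbf x})\|\ge\frac{\zeta w}{25C}.\tag{4}$$

*Proof.* Let $f<\tau$. The honest messages are a valid choice for the rule above. Any valid choice contains all but at most $f$ honest workers. Let $I_a$ consist of the chosen honest workers that do not hold $a$.

By (2), $I_a$ contains a one-sided set for every nonzero signing with $s_a=0$. So (F1) and (F2) apply to both the true and the fitted proportions. Hence $E_a$ equals the affine hull of $\{\mu'_c:c\ne a\}$. Intersecting over all $a\ne c$ gives $\mu'_c=\mu_c$.

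Now let $f\ge\tau$, and let $(a,s)$ attain (2). If $S_i$ avoids $a$ and is not one-sided, it contains both signs or neither, so we can choose $\pi_i$ with $\langle\pi_i,s\rangle=0$. For holders of $a$, choose $\pi_{ia}\ge1/2$. Lemma 1 then applies with $\nu=s$, $t=1/2$ and $|J|=\tau$.

For (4), take $F_c(\mathbf x)=\frac L2\|\mathbf x\|^2+\langle u_c,\mathbf x\rangle$ with $u_a=0$ and $\|u_c\|\le\zeta/4$. The second system replaces $u_c$ by $u_c/(1+s_c/2)$. Both systems satisfy the bound $\zeta$, and they give the same messages at every $\mathbf x$.

If $u_c=\frac\zeta4s_c\mathbf e$ for a unit vector $\mathbf e$, then (3) has norm at least $\zeta w/(12C)$. A small perturbation makes the $u_c$ affinely independent and keeps this norm above $2\zeta w/(25C)$. The output has the same law in both systems, so the triangle inequality gives (4) in one of them. □

When $f<\tau$, the server can therefore run exact gradient descent, with no dependence on $\zeta$. The lower bound also covers bounded-variance noise, since zero noise is a special case. The positive result is stable in the following sense.

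**Proposition 1.** *Let $f<\tau$, and let all positive proportions be at least a known $p_0>0$. Suppose that the simplex of class gradients has diameter at most $\chi$ times its smallest altitude, and that each honest vector carries noise of second moment at most $\sigma^2$. Then some rule has mean squared error at most $4n(1+C\chi)^2\sigma^2/\kappa^2$, where $\kappa>0$ depends only on the pattern and $p_0$.*

*Proof.* Choose $n$ messages, vertices $\mu'_c$, and proportions that are at least $p_0$ on the declared sets, so as to minimize the squared residual. As above, the fitted proportions of $I_a$ form a matrix of full column rank $C-1$. By compactness, all such matrices have singular values at least some $\kappa>0$. In particular, the minimum exists.

Let $\Xi^2$ be the total squared honest noise. On the chosen honest workers, the fitted and noise-free vectors differ by at most $2\Xi$ in Frobenius norm. For $c\ne a$, the point $\mu'_c$ is an affine combination of the fitted vectors of $I_a$, with coefficient norm at most $1/\kappa$. So it lies within $\rho=2\Xi/\kappa$ of $E_a$.

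Project $\mu'_c$ onto the affine hull of the true simplex, which moves it by at most $\rho$. Each barycentric coordinate $a\ne c$ of the projection has absolute value at most $\rho$ divided by the smallest altitude. Hence $\|\mu'_c-\mu_c\|\le(1+C\chi)\rho$. Finally, $\mathbb E\,\Xi^2\le n\sigma^2$. □

### C. Tolerance Analysis and Insights

**Theorem 2.** *Every pattern has $\tau<2n/\log_2C$. As $C\to\infty$, there are patterns with $\tau\ge(2-o(1))\,n/\log_2C$.*

*Proof.* Fix $a$ and $z\in(0,1]$. Independently give each other class the sign $+1$, $-1$ or $0$, with probabilities $z/2$, $z/2$ and $1-z$. A $k$-set avoiding $a$ is one-sided with probability $u_k(z)=2(1-z/2)^k-2(1-z)^k$. Every nonzero signing yields at least $\tau$ such sets, so

$$\tau\left(1-(1-z)^{C-1}\right)\le\sum_iu_{|S_i|}(z).\tag{5}$$

Integrate against $dz/z$ on $(0,1]$. The left side gives $\tau\sum_{j<C}1/j\ge\tau\ln C$. For every $k$,

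$$\int_0^1u_k(z)\frac{dz}z=2\int_{1/2}^1\frac{1-(1-z)^k}{z}\,dz<2\ln2 .$$

This proves the upper bound.

For the construction, put $\ell=\ln C$. Draw $\theta$ with density proportional to

$$\frac1\theta\left(\mathbf 1\!\left[\tfrac1{C\ell}\le\theta\le\tfrac1\ell\right]+40\cdot\mathbf 1\!\left[\ell^{-2}\le\theta\le2\right]\right).\tag{6}$$

The total mass of (6) is $(1+o(1))\ln C$. Form a label set by including each class independently with probability $1-e^{-\theta}$.

Consider any $(a,s)$ in (2), with $p$ positive signs, $q$ negative signs and $w=p+q$. Given $\theta$, the set avoids $a$ and is one-sided with probability

$$e^{-\theta}\left(e^{-p\theta}+e^{-q\theta}-2e^{-w\theta}\right)\ge2e^{-\theta}\left(e^{-w\theta/2}-e^{-w\theta}\right).$$

Integrate this against (6). If $w\ge\ell^2$, the first part contributes at least

$$2e^{-1/\ell}\int_{1/\ell}^{\ell}\frac{e^{-x/2}-e^{-x}}x\,dx=2\ln2-o(1).$$

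If $w<\ell^2$, use the second part on $[1/w,2/w]$. Since $e^{-x/2}-e^{-x}\ge0.23$ on $[1,2]$, it contributes at least $80e^{-2}\cdot0.23\ln2>2\ln2$.

So every pair $(a,s)$ counts the set with probability at least $(2-o(1))/\log_2C$. Conditioning on a nonempty set only increases this probability. Draw $n$ independent sets and let $n\to\infty$. The law of large numbers, applied to the finitely many pairs, completes the proof. □

From now on, a *random pattern* consists of independent uniform $k$-subsets of $[C]$.

**Theorem 3.** *Fix $1\le k<C$. For a random pattern, as $n\to\infty$, almost surely $m/n\to k/C$ and*

$$\frac\tau n\to\binom Ck^{-1}\min\left\{\binom{C-2}{k-1},\ \binom{\lfloor (C-1)/2\rfloor}k+\binom{\lceil (C-1)/2\rceil}k\right\}.\tag{7}$$

*Proof.* On a ground set of size $D$, a signing with $p$ positive and $q$ negative entries has

$$\binom{D-p}k+\binom{D-q}k-2\binom{D-p-q}k$$

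one-sided $k$-sets. For fixed $w=p+q$, convexity shows that this is smallest when $|p-q|\le1$. Call the minimum $h_D(w)$. Then

$$h_D(w+1)-h_D(w)=2\binom{D-w-1}{k-1}-\binom{D-\lfloor w/2\rfloor-1}{k-1}.$$

As $w$ grows by one, either the first upper index drops by one or both do. The first index is never the larger. So the ratio of the first binomial to the second is nonincreasing while the first is positive. Once the first vanishes, the increments are nonpositive.

Thus $h_D$ is first nondecreasing and then nonincreasing, and its minimum on any interval is at an endpoint. With $D=C-1$, the endpoints $w=1$ and $w=D$ give the two terms in (7). The law of large numbers gives both limits. □

**Remark 3.** Taking $z=1$ in (5) gives $\tau\le2^{1-k}n$. So the limit of $\tau/m$ is at most $C^{-\varepsilon}$ when $k\ge(1+\varepsilon)\log_2C$. By (7), it tends to one as $C\to\infty$ when $k\le(1-\varepsilon)\log_2C$. Table I shows the limits for ten classes. The experiments of [1] use $k=3$.

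TABLE I: Limiting thresholds per honest worker for $C=10$.

| Labels per worker $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Decomposition, $m/n$ | .100 | .200 | .300 | .400 | .500 | .600 |
| Attack for all proportions, $m^*/n$ | .100 | .178 | .233 | .267 | .278 | .267 |
| Worst-case proportions, $\tau/n$ | .100 | .178 | .117 | .029 | .004 | 0 |

## IV. Aggregation without Labels

In this section, the server receives only vectors. A simplex with $C$ affinely independent vertices *explains* a vector if that vector is a convex combination of at most $k$ vertices. The *blind rule* chooses a simplex that explains the most messages and outputs its centroid. It uses only $C$ and $k$.

### A. Random Label Sets

Fix $\varepsilon>0$, let $C\to\infty$, and put $\bar m=nk/C$. We write "w.h.p." for probability tending to one. We consider two settings.

**(A)** The proportions are arbitrary and may depend on the pattern, $2\le k\le(1-\varepsilon)\log_2C$, and $n\ge\max\{(1+\varepsilon)(C/k)\ln C,\ 2^{k+4}C\}$.

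**(B)** The proportions equal $1/k$, $2\le k=o(C)$, and $n\ge(1+\varepsilon)\max\{(C/k)\ln C,\ C\}$.

**Lemma 2.** *In either setting, there are constants $\gamma>0$ and $w_0\ge1$, depending only on $\varepsilon$, such that a random pattern w.h.p. satisfies:*

1. *$\gamma\bar m\le n_c\le4\bar m$ for all $c$.*
2. *$n_{ca}\le\gamma\bar m/(10w_0)$ for all $c\ne a$.*
3. *$\mathrm{wt}_{[n]}(\nu)\ge10\bar m$ for all permitted proportions and all $\nu$ with more than $w_0$ nonzero entries.*

*Proof.* A binomial $X$ with mean at least $\lambda$ satisfies $\Pr[X\le t]\le e^{-\lambda}(e\lambda/t)^t$ for $0<t\le\lambda$. If its mean is at most $\lambda$, then $\Pr[X\ge t]\le(e\lambda/t)^t$.

Since $\bar m\ge(1+\varepsilon)\ln C$, each class violates item 1 with probability $o(1/C)$ if $\gamma$ is small. For every fixed $\eta>0$,

$$\Pr[n_{ca}\ge\eta\bar m]\le\left(\frac{ek}{\eta C}\right)^{\eta\bar m}=o(C^{-2}).\tag{8}$$

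This gives item 2 once $w_0$ is fixed.

For item 3, choose $\beta\in(0,1/4]$ with $(1-2\beta)(1+\varepsilon)\ge1+\varepsilon/2$. For each constant $W\ge1$, the lower tail bound gives a constant $s_W$ with the following property. If $w\ge s_W$ and an event holds for a random label set with probability at least $(1-\beta)kw/C$, then

$$\Pr[\text{it holds for fewer than }W\bar m\text{ workers}]\le e^{-(1-2\beta)w\bar m}\le C^{-(1+\varepsilon/2)w}.\tag{9}$$

Also, a random label set meets a given $w$-set exactly once with probability at least $x-x^2$, where $x=kw/C$.

*Setting (A).* Take $w_0=s_{10}$ and $w_1=\lfloor\beta C/k\rfloor$. By (F1), it suffices to count one-sided sets. There are at most $(2C)^w$ signings with support size $w$, so (9) and a union bound cover $w_0<w\le w_1$.

For $w>w_1$, use the endpoint property of $h_C$ from Theorem 3. For large $C$, a set is one-sided with probability at least

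$$\min\{h_C(w_1),h_C(C)\}\Big/\binom Ck\ge\min\{\beta/2,\,2^{-k}\}.$$

We have $n/C\to\infty$ and $k2^k/C\to0$, so the expected count is at least $\max\{16C,20\bar m\}$. The count falls below half its mean with probability at most $e^{-2C}$. A union bound over $3^C$ signings finishes this case.

*Setting (B), parity.* Put $w_0=\lceil20/\gamma\rceil$ and $W=10+4w_0$. We claim that w.h.p., for every $T\subseteq[C]$ with $s_W\le|T|\le C/2$, each parity of $|S_i\cap T|$ occurs for at least $W\bar m$ workers.

A hypergeometric variable $X$ is distributed as a sum of independent Bernoulli variables [17]. Since $|1-2p|\le e^{-2p(1-p)}$, this gives $|\mathbb E(-1)^X|\le e^{-2\operatorname{Var}X}$. Let $x=k|T|/C$. The variance of $|S_i\cap T|$ is at least $x/4$, so each parity has probability at least $(1-e^{-x/2})/2$. Fix a large constant $x_0$.

- If $x\le\beta$, each parity has probability at least $(1-\beta)x$. Apply (9) and a union bound.
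- If $\beta<x\le x_0$, each $T$ fails with probability $e^{-\Omega(n)}$, because $W\bar m=o(n)$. There are at most $(ek)^{x_0C/k}$ such sets. This is $e^{o(n)}$, because $\bar m\ge\max\{k,\ln C\}$.
- If $x>x_0$, each $T$ fails with probability at most $e^{o(n)}\big((1+e^{-x_0/2})/2\big)^n$. There are at most $2^{n/(1+\varepsilon)}$ sets, so the total tends to zero for large $x_0$.

*Setting (B), real vectors.* The equations $\langle\pi_i,\nu\rangle=0$ are rational, and having more than $w_0$ nonzero entries is an open condition. So it suffices to treat integer vectors $\nu$. Write $\nu(S)=\sum_{c\in S}\nu_c$.

Suppose first that all but at most $w_0$ entries share one value. That value is nonzero, so the weight is at least $n-4w_0\bar m\ge10\bar m$.

Otherwise, take the largest $j\ge0$ such that one residue class modulo $2^j$ contains all entries outside a set $U$ with $|U|\le w_0$. These entries split into two classes modulo $2^{j+1}$. Let $T$ index the smaller class, and let $r$ be the residue of the larger. By maximality, $V=U\cup T$ has more than $w_0$ elements.

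If $|T|\ge s_W$, every set $S$ avoiding $U$ has

$$\nu(S)\equiv kr+2^j|S\cap T|\pmod{2^{j+1}}.$$

This is nonzero for at least one parity. So the weight is at least $W\bar m-4w_0\bar m=10\bar m$.

If $|T|<s_W$, then $|V|$ is bounded. Modulo $2^{j+1}$, sets avoiding $V$ have $\nu(S)\equiv kr$, and sets meeting $V$ exactly once have $\nu(S)\not\equiv kr$. So $\nu(S)\ne0$ throughout one of these two families. The first has $n-O(\bar m)$ members. By (8), the second has at least $w_0\gamma\bar m-o(\bar m)$ members. Both numbers exceed $10\bar m$. □

Call a pattern *good* if it satisfies items 1–3.

**Lemma 3.** *In a good pattern, let $I$ omit fewer than $m$ honest workers. Let $b$ be a class with the fewest holders in $I$, and let $I'=\{i\in I:b\notin S_i\}$. Then $\mathrm{wt}_{I'}(e_c)>0$ for all $c\ne b$. If $\nu_b=0$ and $\nu$ has at least two nonzero entries, then*

$$\mathrm{wt}_{I'}(\nu)>\mathrm{wt}_{I'}(e_c)\quad\text{whenever }\nu_c\ne0.\tag{10}$$

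*With $[n]$ in place of $I'$, (10) holds without the condition $\nu_b=0$.*

*Proof.* We have $\gamma\bar m\le m\le\bar m$, so two classes share at most $\eta=m/(10w_0)$ holders. For $c\ne b$, at least $2m-\eta-m$ workers in $I$ hold $b$ or $c$. By the choice of $b$, at least $(m-\eta)/2$ of them hold $c$. Hence $\mathrm{wt}_{I'}(e_c)\ge m/2-3\eta/2\ge m/3$.

If $\nu$ has at most $w_0$ nonzero entries, pick another class $c'$ in its support. Counting workers that meet the support only in $c$ or only in $c'$ gives

$$\mathrm{wt}_{I'}(\nu)\ge\mathrm{wt}_{I'}(e_c)+m/3-2w_0\eta>\mathrm{wt}_{I'}(e_c).$$

Otherwise, $\mathrm{wt}_{I'}(\nu)\ge10\bar m-\bar m-4\bar m>n_c$. Both estimates also apply when no worker is removed. □

### B. Main Results and Analysis

**Theorem 4.** *In setting (A) or (B), a random pattern w.h.p. has the following property. For all permitted proportions, all class gradients satisfying Assumption 1, and all attacks with $f<m^*$, the blind rule recovers the set of class gradients exactly. Moreover, $m^*=(1-o(1))m$, and in setting (A) we have $\tau=m^*$.*

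*Proof.* Let the pattern be good. The true simplex explains at least $n$ messages. Let $\mu'_1,\dots,\mu'_C$ be any simplex that does so. The set $I$ of honest workers that it explains omits at most $f$ workers. Take $b$ and $I'$ from Lemma 3.

We first identify all vertices except $\mu_b$. By Lemma 3 and (F2), the messages of $I'$ have affine hull $E_b$. So for $c\ne b$ we can write $\mu_c=\sum_jA_{cj}\mu'_j$, where each row of $A$ sums to one. By Assumption 1, $A$ has rank $C-1$.

For $i\in I'$, the barycentric coordinates of $g_i$ in the new simplex are $\pi_i^\top A$. At most $k$ of them are nonzero. Therefore

$$\sum_{j=1}^C\mathrm{wt}_{I'}(A_{\cdot j})\le k|I'|=\sum_{c\ne b}\mathrm{wt}_{I'}(e_c).\tag{11}$$

A nonzero maximal minor of $A$ gives an injection $c\mapsto j(c)$ with $A_{c,j(c)}\ne0$. By (10), column $j(c)$ has weight at least $\mathrm{wt}_{I'}(e_c)$, with equality only if it is a multiple of $e_c$. So (11) forces equality for every $c$. The remaining column has weight zero and is therefore zero. Since rows sum to one, we may relabel so that $\mu'_c=\mu_c$ for all $c\ne b$.

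It remains to identify $\mu_b$. Some holder of $b$ lies in $I$, so $\mu_b=\sum_cv_c\mu'_c$ with $\sum_cv_c=1$. Assumption 1 gives $v_b\ne0$. A holder $i\in I$ of $b$ has new coordinates $\pi_{ib}v_b$ at $b$, and $\pi_{ic}+\pi_{ib}v_c$ at each $c\ne b$. Suppose that $v\ne e_b$.

- If $v_a<0$ for some $a\ne b$, nonnegativity of the coordinates forces $a\in S_i$.
- Otherwise, fix $a\ne b$ with $v_a>0$. The coordinates are nonzero on $S_i\cup\{a\}$, so again $a\in S_i$.

In both cases, every holder of $b$ in $I$ holds the same class $a$. Then $f\ge n_b-n_{ba}\ge m^*$, a contradiction. Thus the true simplex is the unique maximizer.

Finally, (8) gives $m^*=(1-o(1))m$. In setting (A), the rule works for all proportions, so Theorem 1 gives $\tau\ge m^*$. □

**Corollary 1.** *Fix $k\ge2$ and let $(1+\varepsilon)(C/k)\ln C\le n=o(C^{3/2})$. Then a random pattern w.h.p. has $\tau=m-1$.*

*Proof.* Setting (A) holds, so w.h.p. $\tau=m^*$. A holder of a rarest class also holds another class, so $m^*\le m-1$. Since $\bar m=o(\sqrt C)$, we have $\Pr[n_{ca}\ge4]\le(\bar mk/C)^4=o(C^{-2})$. Hence w.h.p. all $n_{ca}\le3$.

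Choose $\omega\to\infty$ with $\omega\bar m^2/C\to0$. Let $t$ be the least integer with $C\Pr[n_c\le t]\ge\omega$. The tail bounds in Lemma 2 give $\gamma\bar m<t\le4\bar m$.

Counts from independent samples without replacement are negatively associated [18]. So the events $\{n_c\le t\}$ have nonpositive covariances, and Chebyshev's inequality gives $m\le t$ w.h.p.

For $j\ge t$, we have $\Pr[n_c=j]\le(2/\gamma)\Pr[n_c=j-1]$. Hence $\Pr[n_c\le t+1]=O(\omega/C)$. Given this event, two holders of $c$ share a second class with probability $O(\bar m^2/C)$. By a union bound, w.h.p. every class with $n_c\le t+1$ has all $n_{ca}\le1$. Every other class has $n_c-n_{ca}\ge t-1$. In both cases $n_c-n_{ca}\ge m-1$. □

**Remark 4.** In setting (B), Remark 2 shows that $m^*$ is optimal for any rule that stays exact under small changes of the proportions. The number of workers is also asymptotically necessary in (B), and in (A) for fixed $k$. With at most $(1-\varepsilon)(C/k)\ln C$ workers, some class w.h.p. has no holder, by the same Chebyshev argument. With $n<C$, take a class $a$ that has a holder. Fewer than $C-1$ workers avoid it, so Lemma 1 applies with $J=\emptyset$.

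### C. Algorithm Design

The blind rule can be computed by sampling twice: once to remove the attackers, and once to expose the facets of the simplex. Put $r=(C/k)\ln C$, and define $\delta$ by $(1-\delta)(1+\varepsilon/2)=1+\varepsilon/3$. Let $Q$ be a large constant depending on $\varepsilon$.

**Algorithm 1: Blind aggregation**

For every possible value $n\ge(1+\varepsilon)r$ of the number of honest workers, run $C^Q$ trials of the following steps.

1. Keep each message independently with probability $p=(1+\varepsilon/2)r/n$, obtaining a set $R$. Abandon the trial unless its affine hull has dimension $C-1$.
2. Repeat $C^Q$ times: delete each point of $R$ independently with probability $\delta$. If the rest spans a hyperplane of the hull of $R$, record that hyperplane.
3. Sort the recorded hyperplanes by the number of points of $R$ that they miss, in increasing order. Greedily select hyperplanes with linearly independent affine equations. If $C$ are selected and they bound a simplex, record it.

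Output the centroid of a recorded simplex that explains the most messages.

**Theorem 5.** *Fix $k\ge2$ and $\varepsilon>0$, and let $n\ge(1+\varepsilon)(C/k)\ln C$. A random pattern w.h.p. has the following property. For all proportions, all class gradients satisfying Assumption 1, and all $f<\tau$ Byzantine messages fixed before the server samples, Algorithm 1 returns $\nabla F(\mathbf x)$ with probability at least $0.99$. It uses a number of arithmetic operations polynomial in $n$ and $d$.*

*Proof.* By Theorem 4, it suffices that some trial records the true simplex. Consider the correct value of $n$. Since $p$ is bounded away from one and $f\le\bar m$, step 1 discards all attackers with probability

$$(1-p)^f\ge e^{-O(p\bar m)}=C^{-O(1)}.$$

This event is independent of the honest part of $R$.

The honest part of $R$ and its thinning in step 2 are random patterns. Their sizes are w.h.p. between $(1+\varepsilon/4)r$ and $(1+\varepsilon)r$. So both are w.h.p. good, by Lemma 2 in setting (A) with $\varepsilon/4$. By Markov's inequality, w.h.p. over the original pattern, the following event has probability at least $1/2$: the honest part of $R$ is good, has size at most $(1+\varepsilon)r$, and has a good thinning with conditional probability at least $1/2$. Condition on such an $R$ without attackers.

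A good pattern has $\tau=m^*\ge1$. So by (F1) and (F2), its non-holders of any class $b$ span $E_b$. In one thinning, the surviving non-holders therefore span $E_b$ with probability at least $1/2$. Independently, all $O(\log C)$ holders of $b$ in $R$ are deleted with probability $C^{-O(1)}$. For large $Q$, step 2 records every $E_b$ with probability at least $1/2$.

Every other hyperplane has an equation $\langle\pi,\nu\rangle=0$ in barycentric coordinates, where $\nu$ has at least two nonzero entries. By the last part of Lemma 3, it is sorted after each $E_c$ with $\nu_c\ne0$. Its equation is a linear combination of theirs. By induction along the sorted list, step 3 selects exactly $E_1,\dots,E_C$.

A trial thus succeeds with probability $C^{-O(1)}$, with an exponent independent of $Q$. Taking $Q$ large proves the claim. Each step uses only sampling, sorting and linear algebra. □

## V. Conclusion

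In this work, we determined how much Byzantine tolerance is lost when class-wise decomposition is removed, for noise-free and affinely independent class gradients. Under worst-case proportions, no label pattern tolerates $2n/\log_2C$ attackers. For a fixed number of random labels per worker, in the range of Corollary 1, the loss is w.h.p. a single attacker, and the server needs neither labels nor clean data. Our noise bound requires declared label sets and has a pattern-dependent constant. Finding the optimal noise sensitivity, especially for the blind rule, remains open.
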